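# Fairness Penalties Increase Adversarial Vulnerability Even When Fairness Is Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained with a penalty on the loss gaps between groups have been observed to place their decision boundary closer to the data. The existing explanation is a conflict of objectives: the best fair classifier is not the best robust one. This paper asks whether the penalty can do harm when there is no conflict, so that one classifier is accurate, fair and robust at once.

It can, and the cause is the training dynamics. For high-dimensional Gaussian data with two groups whose signal strengths have ratio $K$, there is a sharp transition at penalty weight $(K+1)/(2(K-1))$. Across it, the robust error jumps from $0$ to $1$ and the average distance to the boundary falls from a constant to order $n^{-1/2}$, where $n$ is the group size. The test error of both groups vanishes on either side. For general separable data, the paper determines the exact worst-case margin and the exact range of harmless penalty weights. It also shows that a bounded loss does not remove the effect, whereas a monotone version of the penalty does.

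## 1. Introduction

A common way to make a classifier fair is to add the gaps between group losses to its training objective. Tran, Zhu, Fioretto and Van Hentenryck [1] reported that this reduces the distance from the data to the decision boundary. They explained the observation with two overlapping Gaussians on the line, for which the optimal fair and robust thresholds lie on opposite sides of the Bayes threshold.

That explanation needs errors that must be shared among the groups. Large models, however, can often classify their whole training set correctly. On separable data, the maximum-margin classifier has zero error in every group and keeps the boundary as far as possible from the nearest sample. *Does penalized training still move the boundary toward the data?* Existing results suggest that it should not, since reweighting the groups leaves the limit of gradient descent unchanged [8, 9, 10].

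This paper shows that it does. The penalty is a reweighting in which some weights can be negative, and negative weights can hold training on the set where all group losses are equal. Specifically, the paper (1) proves a phase transition for Gaussian data, with the exact asymptotic distance to the boundary on both sides, (2) computes the worst-case margin on separable data as a function of the penalty weight, and (3) shows that with $m$ equal groups the maximum margin is guaranteed exactly when this weight is at most $1/(2(m-1))$. It then (4) derives the corresponding stationarity condition for homogeneous networks and (5) gives a modified penalty that preserves the maximum margin at every weight.

These results concern one way of training for fairness. In all the examples below, a fair and robust classifier exists, and the modified penalty finds it.

## 2. Related work

**Fairness.** Fairness regularizers are often ineffective in overparameterized models [12, 13], and Wald et al. [14] prove that interpolation can preclude invariance. Objectives that maximize over signed group weights appear in risk extrapolation [15]. Monotonicity in the group losses is one of the axioms of fairness risk measures [16]. The present paper quantifies what violating it costs in robustness.

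**Implicit bias.** On separable data, gradient descent converges in direction to the maximum-margin classifier [4]. For homogeneous networks, Lyu and Li [5] obtain KKT points of the margin problem. The proof of Theorem 7.1 adapts their smoothed-margin argument to signed weights. For convex losses, gradient descent and the regularization path share their limiting direction [6, 7]. This fails for the penalty studied here.

The closest result is due to Zhai et al. [10], extending [8, 9]. They show that dynamic reweighting has the same implicit bias as ordinary training when the weights converge to positive limits. Rescaling logits by group does change the limit [11], but there the change is part of the objective.

**Robustness and fairness.** The analyses in [1, 2, 3] compare minimizers of population risks, and so cannot detect an effect of the training path. Separately, accurate but non-robust models can arise from fitting noisy responses [19] or from margin maximization in ReLU networks [20]. Here no label noise is added, and margin maximization gives a robust model.

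## 3. Problem Settings

A dataset $D$ of triples $(X_i,A_i,Y_i)$, with $X_i\in\mathbb R^d$ and $Y_i\in\{\pm1\}$, is divided by the protected attribute into groups $D_1,\dots,D_m$. Their proportions are $\pi_a>0$, and $m\ge2$. Except in Section 7, the classifier is $f_\theta(X)=\operatorname{sign}(\theta\cdot X)$. Write $z_i=Y_iX_i$ and $q_i=\theta\cdot z_i$. The objective is that of [1, Eq. (3)]:

$$
J=L+\lambda\sum_{a=1}^m|L_a-L|,\qquad L_a=\frac1{|D_a|}\sum_{i\in D_a}\ell(q_i),\qquad L=\sum_a\pi_aL_a. \tag{1}
$$

Here $\lambda\ge0$. Unless stated otherwise, $\ell(q)$ is the logistic loss $\log(1+e^{-q})$ or the exponential loss $e^{-q}$. Set $G=-\ell'$.

All norms are Euclidean. The distance of $X$ to the decision boundary is $\Delta(X,f_\theta)=|\theta\cdot X|/\|\theta\|$. The *natural error* is $\Pr(f_\theta(X)\ne Y)$. The *robust error* is the probability that some point within distance $\epsilon$ of $X$ receives a label other than $Y$.

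The *margin* of $\theta$ is $\min_iq_i/\|\theta\|$. For separable data it has a maximum $\gamma>0$, attained by a unique unit vector $u^*$.

## 4. Preliminaries

### 4.1 The penalty as a signed reweighting

Writing each absolute value in (1) as a maximum gives

$$
J=\max_{c\in\mathcal C}\sum_ac_aL_a,\qquad 
\mathcal C=\Big\{\Big(\pi_a+\lambda s_a-\lambda\pi_a\sum_bs_b\Big)_{a}: s\in[-1,1]^m\Big\}.
$$

Every $c\in\mathcal C$ sums to one, and $\pi\in\mathcal C$. A maximizing $c$ is called *active* at $\theta$. With $c_a^\pm=\max(\pm c_a,0)$, define

$$
\nu=\max_{c\in\mathcal C}\sum_ac_a^-,\qquad \rho=\frac{\nu}{1+\nu}.
$$

Then $L\le J\le(1+\nu)\max_aL_a$.

The least total weight that a set $S$ of groups can receive is $\pi(S)-\lambda[|S|(1-\pi(S))+(m-|S|)\pi(S)]$. Hence

$$
\nu=0\iff\lambda\le\lambda_0:=\frac{\pi_{\min}}{1+(m-2)\pi_{\min}}. \tag{2}
$$

For equal groups, $\lambda_0=\frac1{2(m-1)}$ and $\nu=\max_{0\le k<m}\frac km\big(2\lambda(m-k)-1\big)$, with $k$ an integer.

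Some results use the following condition.

**(B)** The groups have equal sizes, or $m=2$, or $\nu=0$.

### 4.2 Training dynamics

A *flow* is a locally absolutely continuous curve with $\dot\theta=-\sum_ac_a\nabla L_a$ for almost every $t$, where $c$ is active. Equivalently, $\dot\theta\in-\partial J$, where $\partial$ is the Clarke subdifferential.

Flows exist locally [24] and satisfy $\dot J=-\|\dot\theta\|^2$ (see the proof of Theorem 7.1), so they exist for all time. They are unique. Indeed, $J$ is locally a convex function minus a quadratic, so Grönwall's inequality applies to the distance between two flows. A flow *fits the data* if $J\to0$.

*Subgradient descent* with step $h$ uses the same velocity, frozen at time $\underline t=h\lfloor t/h\rfloor$. A *run* is either this piecewise linear curve or a flow, for which $h=0$ and $\underline t=t$.

## 5. Practical Implications

The thresholds in this paper lie inside the range of weights used in practice. The experiments of [1] take $\lambda\in[0,2]$ with five to ten groups. With ten equal groups, the maximum-margin guarantee ends at $\lambda=1/18$. At $\lambda=1/2$ one has $\rho=2/3$. By Theorem 6.4, there are then datasets in the unit ball with margin $2/3$ that are fitted with every sample arbitrarily close to the boundary.

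For a typical case, take the Gaussian model below with $\sigma=1$ and $K=3$. The average distance to the boundary tends to $2$ for every $\lambda<1$. For every $\lambda>1$ it is asymptotic to $4/\sqrt{10n}$. An audit of group error rates would pass both models.

## 6. Why Does the Penalty Weaken Robustness?

This section treats Gaussian data first and arbitrary separable data second. The proofs are in Appendix A.

### A Phase Transition for Mixtures of Gaussians

Consider two equally likely groups with signal strengths $K_1=1$ and $K_2=K>1$:

$$
X=YK_Ae_1+\zeta,\qquad \zeta\sim\mathcal N(0,\sigma^2I_d/d)\ \text{ independent of }(A,Y).
$$

Only $YX$ matters, so $Y$ may be independent of $A$ or, as in the analysis of [1], determined by it. The training set has $n$ independent samples from each group.

Fix $K$, $\sigma>0$, $\lambda$ and any target loss $\eta\in(0,\ell(0))$. Let $n\to\infty$ with $d/(n^2\log n)\to\infty$, a standard regime for benign overfitting [21]. Let the step size and $\|\theta(0)\|$ tend to zero at any rate. Training stops when $J$ first equals $\eta$, and $u$ denotes the direction of $\theta$ at that time. Put

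$$
\lambda_c=\frac{K+1}{2(K-1)}.
$$

**Theorem 6.1.** *With probability tending to one, every such run stops in finite time with zero training error, and*

$$
u_1=\begin{cases}1-o(1),&\lambda<\lambda_c,\\[6pt]
(1+o(1))\,\dfrac{\sigma(K+1)}{(K-1)\sqrt{(K^2+1)\,n}},&\lambda>\lambda_c.\end{cases}
$$

**Corollary 6.2.** *On the same event, for every fixed $\epsilon\in(0,1)$, the trained classifier has the following test performance.*

| | $\lambda<\lambda_c$ | $\lambda>\lambda_c$ |
|---|---|---|
| Natural error of each group | $\to0$ | $\to0$ |
| Robust error of each group | $\to0$ | $\to1$ |
| $\mathbb E\,\Delta(X,f_\theta)$ | $\to\dfrac{K+1}2$ | $\sim\dfrac{\sigma(K+1)^2}{2(K-1)\sqrt{(K^2+1)n}}$ |

To see the mechanism, note that all $q_i$ start at nearly the same value. When they share a value $q$, the derivative of $J$ in the direction $e_1$ is about $G(q)(K-1)(\lambda-\lambda_c)$. Above the threshold, *the signal direction points uphill*. Training then descends slowly along the noise vectors of the individual samples, adding those of group 1 and subtracting those of group 2. The signal coefficient stays of constant order, which suffices for accuracy, while the norm grows to order $\sqrt n$. In this regime, *more training data make the model more vulnerable*.

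For the exponential loss, one can also show that no amount of further training restores the robust classifier.

**Theorem 6.3.** *Let $\ell$ be exponential and $\lambda>\lambda_c$. With probability tending to one, the flow from $0$ keeps $L_1=L_2$ forever, fits the data, and satisfies*

$$
\sup_{t>0}\frac{\theta_1(t)}{\|\theta(t)\|}\le\kappa+o(1),\qquad \kappa=\frac{\sigma}{\sqrt{\sigma^2+(K-1)^2}}.
$$

*For $\epsilon\in(\kappa,1)$, the robust error of group 1 tends to one uniformly in $t>0$, while the robust error of $u^*$ tends to zero.*

Group 1 has the weaker signal, so it is the group that the penalty is meant to help.

### The Exact Worst Case

For general separable data, the greatest possible loss of margin depends on the penalty only through $\rho$. For $\gamma\in(0,1)$ let

$$
\Gamma=\sqrt{\frac{\max(\gamma^2-\rho^2,\,0)}{1-\rho^2}}.
$$

**Theorem 6.4.** *Fix $\lambda$ and the group sizes. Consider datasets in the unit ball with maximum margin $\gamma$.*

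*(a) Under (B), the margin of every flow that fits the data converges to a limit $g\ge\Gamma$.*

*(b) If $\nu>0$, then for every $g\in(\Gamma,\gamma)$ there is such a dataset in $\mathbb R^2$ with the following property. Every run with sufficiently small step and initial point has $J\to0$, and the distance of every sample to the boundary tends to $g$.*

*(c) Every flow fits the data if $\nu=0$. The same holds under (B) if $\ell$ is exponential and $\gamma>\rho$.*

Thus, under (B), $\Gamma$ is exactly the infimum of the limiting margin over datasets and fitting flows. When $\nu>0$ it is also the infimum of the limiting average distance to the boundary.

**Corollary 6.5.** *For any group sizes, every flow on every separable dataset converges in direction to $u^*$ if and only if $\lambda\le\lambda_0$.*

The loss of margin is not a property of the minimizers of (1). The next statement follows the argument of [6].

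**Proposition 6.6.** *For separable data and any $\lambda$, let $\theta_R$ minimize $J$ over $\|\theta\|\le R$. Then $\theta_R/R\to u^*$ as $R\to\infty$.*

*The penalized objective itself prefers the robust classifier, but descent on that objective fails to reach it.*

## 7. Beyond the Linear Case

Consider a network with any number of classes, trained on (1) with the cross-entropy loss. Suppose its logits $F_y(\theta,X)$ are locally Lipschitz, semialgebraic, and positively homogeneous of degree $N\ge1$ in $\theta$. ReLU networks without biases are examples. For $j=(i,y)$ with $y\ne Y_i$, let $q_j=F_{Y_i}(\theta,X_i)-F_y(\theta,X_i)$, and let $q=\min_jq_j$.

**Theorem 7.1.** *Assume (B), $\dot\theta\in-\partial J$ and $J\to0$. Then $q(\theta)/\|\theta\|^N$ converges to some $g>0$. Every limit point $u$ of $\theta/\|\theta\|$ satisfies*

$$
Ng\,u=(1+\beta)P-\beta Q \tag{3}
$$

*for some $\beta\in[0,\nu]$ and some $P,Q$ in the convex hull of the sets $\partial q_j(u)$ with $q_j(u)=g$. The same holds, with $N=1$, for the linear models of Section 3 under either loss.*

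For $\lambda\le\lambda_0$, this is the KKT condition for margin maximization. For every larger $\lambda$, the KKT condition can fail even for a two-layer ReLU network. The appendix gives an explicit trajectory.

## 8. A Mitigating Solution with Monotone Penalties

Tran et al. propose the ramp loss $\min(1,\max(0,1-q))$ as a remedy for the tradeoff they study. It does not address the present mechanism.

**Corollary 8.1.** *In the Gaussian model with $\lambda>\lambda_c$ and $\eta\in(0,1)$, with probability tending to one, the ramp-loss objective has a flow from $0$ that satisfies the conclusions of Theorem 6.1 and Corollary 6.2.*

The harm comes from negative weights, which suggests removing only those:

$$
J^+=\max_{c\in\mathcal C,\ c\ge0}\sum_ac_aL_a.
$$

By linear programming duality, $J^+$ is obtained by replacing each $L_a$ in (1) by $L_a+b_a$ and minimizing over scalars $b_a\ge0$. When the penalty would gain from raising a group's loss, it raises $b_a$ and leaves the model alone. This is the monotone-hull construction used for mean-variance preferences [17].

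**Corollary 8.2.** *For every $\lambda$ and every separable dataset, every flow of $J^+$ converges in direction to $u^*$. In the Gaussian model, runs of $J^+$ satisfy the conclusions of Theorem 6.1 and Corollary 6.2 for $\lambda<\lambda_c$, whatever the value of $\lambda$.*

The modified objective still favors the groups with high loss. For equal groups it moves from the average loss at $\lambda=0$ to the worst-group loss [18] at $\lambda\ge1/2$. Since $J^+\le J$, with equality when the group losses agree, any minimizer of $J^+$ with equal group losses also minimizes $J$.

## 9. Conclusions

A fairness penalty can destroy robustness on data for which fairness and robustness are compatible. This paper located the transition for Gaussian data, computed the worst-case margin, and traced both to negative group weights.

The quantitative results concern full-batch training of linear classifiers without an intercept. The rate $n^{-1/2}$ is proved at each fixed target loss, and Theorem 6.3 gives a weaker bound for unlimited training. For networks, only the condition (3) and an example are proved. Whether this mechanism accounts for part of the effect measured in [1] remains open. Comparing $J$ with $J^+$ on those tasks would test it.

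## A. Missing Proofs

### Proof of Theorem 6.1

Write $z_i=s_ie_1+\xi_i$ with $\xi_i\perp e_1$. Apply Gaussian and Bernstein tail bounds with a union bound. With probability $1-o(1)$, all of $|s_i-K_{A_i}|$ and $|\xi_i\cdot\xi_j-\sigma^2\mathbf 1_{i=j}|$ are $O(\sqrt{\log n/d})$. Hence there is a deterministic $\delta\to0$, with $\delta\ge\max(h,\|\theta(0)\|,n^{-1/2})$, such that with probability $1-o(1)$

$$
\max_i|s_i-K_{A_i}|\le\delta,\qquad \max_i\sum_j|\xi_i\cdot\xi_j-\sigma^2\mathbf 1_{i=j}|\le\delta. \tag{4}
$$

The rest of the proof is deterministic, with $n$ large. Constants depend only on $K,\sigma,\lambda,\eta,\ell$. By (4), for all coefficients $b_i$,

$$
\Big\|\sum_ib_i\xi_i\Big\|^2=(\sigma^2+O(\delta))\sum_ib_i^2. \tag{5}
$$

Here $c_1=1-c_2$ and $c_2\in[\frac12-\lambda,\frac12+\lambda]$. The lower endpoint is forced when $L_1>L_2$, and the upper one when $L_1<L_2$. Also

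$$
1+(K-1)(\tfrac12-\lambda)=(K-1)(\lambda_c-\lambda). \tag{6}
$$

Write $\theta=\theta(0)+\sum_ib_iz_i$, where $b_i(0)=0$ and $\dot b_i=c_{A_i}G(q_i(\underline t))/n$. Put $x=\theta_1$. While the $b_i$ and $q_i$ are bounded, (4) shows that $x$ and $\dot\theta$ are bounded and that

$$
q_i(t)=K_{A_i}x+\sigma^2b_i+O(\delta),\qquad q_i(\underline t)=q_i(t)+O(\delta). \tag{7}
$$

Let $M=\ell^{-1}(\eta)>0$.

**i) The case $\lambda<\lambda_c$.** Choose $R>1$ with $(1+\lambda)\ell(R-1)<\eta$. Set

$$
k=\min\{\tfrac12,(K-1)(\lambda_c-\lambda)\},\qquad T=\frac{2(R+1)}{kG(R)}.
$$

Let $\tau$ be the first time that $J=\eta$, $\|\theta\|=R$ or $t=T$. On $[0,\tau]$ one has $b_i=O(1/n)$, so $\|\theta-xe_1\|=O(\delta)$ by (5). Moreover,

$$
\dot x=c_1G(x)+Kc_2G(Kx)+O(\delta).
$$

By (7), there is $C\ge2$ such that $x>C\delta$ forces $c_2=\frac12-\lambda$. The bound $\dot x\ge kG(x)-O(\delta)$ then holds in each of three cases.

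- If $|x|\le C\delta$, use $G(Kx)=G(x)+O(\delta)$ and (6).
- If $x>C\delta$ and $c_2\ge0$, use $c_1\ge\frac12$.
- If $x>C\delta$ and $c_2<0$, use $G(Kx)\le G(x)$ and (6).

Since $x(0)\ge-\delta$, it follows that $\dot x\ge kG(R)/2$ throughout, and so $\tau<T$.

If $\|\theta(\tau)\|=R$, then all $q_i\ge R-1$ and $J<\eta$, which is impossible. Thus $J(\tau)=\eta$. Now $\eta\ge L\ge\ell(Kx)-O(\delta)$ gives $x\ge M/K-O(\delta)$. Therefore all $q_i>0$ and $u=e_1+O(\delta)$.

**ii) The case $\lambda>\lambda_c$.** This part uses only that $\ell$ is smooth with $G>0$. Let $G_0=\min_{[-2,M+2]}G$ and $T=2(M+2)/(\sigma^2G_0)$. Let $\tau$ be the first time that $J=\eta$, $t=Tn$, or some $q_i$ reaches $-1$ or $M+1$. On $[0,\tau]$ one has $\dot b_i=O(1/n)$, so the $b_i$ are bounded and (7) holds.

*Samples in one group move together.* For $i,j$ in the same group, (7) gives

$$
|\dot b_i-\dot b_j|\le O(1/n)\,(|b_i-b_j|+\delta).
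$$

Since $\tau\le Tn$, Grönwall's inequality yields $b_i-b_j=O(\delta)$. Define $y_a=\frac{\sigma^2}n\sum_{i\in D_a}b_i$ and $\mu_a=K_ax+y_a$. Then $q_i=\mu_{A_i}+O(\delta)$, and

$$
\dot x=c_1G(\mu_1)+Kc_2G(\mu_2)+O(\delta),\qquad \dot y_a=\frac{\sigma^2}n\big(c_aG(\mu_a)+O(\delta)\big). \tag{8}
$$

*The two groups move together.* Let $\psi=\mu_2-\mu_1$. Choose $C$ so large that $|\psi(0)|\le C\delta$, that $\psi\ge C\delta$ forces $c_2=\frac12-\lambda$, and that $\psi\le-C\delta$ forces $c_2=\frac12+\lambda$. When $C\delta\le|\psi|\le2C\delta$, (8) gives

$$
\dot\psi=(K-1)\,G(\mu_1)\big(1+(K-1)c_2\big)+O(\delta).
$$

By (6), this has the sign opposite to that of $\psi$. Hence $|\psi|\le C\delta$ on $[0,\tau]$.

*Solving for the state.* Dividing $x-x(0)=\sum_ib_is_i$ by $n$ gives $y_1+Ky_2=O(\delta)$. With $\mu=\mu_1$, one also has $x+y_1=\mu$ and $Kx+y_2=\mu+O(\delta)$. These three equations give

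$$
(x,y_1,y_2)=\frac{\mu}{K^2+1}\big(K+1,\ K(K-1),\ -(K-1)\big)+O(\delta). \tag{9}
$$

*The run reaches the target.* Since $c_1+c_2=1$, (8) gives $\dot y_1+\dot y_2\ge\sigma^2G_0/(2n)$. By (9),

$$
\frac{(K-1)^2}{K^2+1}\,\mu\ge\frac{\sigma^2G_0\,t}{2n}-O(\delta).
$$

So no $q_i$ reaches $-1$. Also $\tau<Tn$, since otherwise $\mu\ge M+2-O(\delta)$. On $[0,\tau]$ one has $\eta\le J=\ell(\mu)+O(\delta)$, so no $q_i$ reaches $M+1$. Thus $J(\tau)=\eta$, and at that time all $q_i=M+O(\delta)>0$.

Finally, (5) and (9) give

$$
x=\frac{M(K+1)}{K^2+1}+O(\delta),\qquad \|\theta\|^2=(1+o(1))\,\frac{nM^2(K-1)^2}{\sigma^2(K^2+1)}.
$$

The ratio $x/\|\theta\|$ is as claimed. ∎

### Proof of Corollary 6.2

For a test point in group $a$, $Yu\cdot X$ has law $\mathcal N(K_au_1,\sigma^2/d)$. The robust error of the group is therefore

$$
\Phi\big((\epsilon-K_au_1)\sqrt d/\sigma\big), \tag{10}
$$

where $\Phi$ is the standard normal distribution function. Taking $\epsilon=0$ gives the natural error. Also $\mathbb E\Delta=\frac{K+1}2|u_1|+O(d^{-1/2})$. Substitute Theorem 6.1 and use $d/n\to\infty$. ∎

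### Proof of Theorem 6.3

Work on the event (4). Let $p_a(\theta)$ be the probability vector on $D_a$ proportional to $e^{-q_i}$. Put $w_a=\sum_{i\in D_a}p_{a,i}z_i=-\nabla\log L_a$, and define

$$
\beta=\frac{w_1\cdot(w_2-w_1)}{\|w_2-w_1\|^2}
=\frac{K-1-\sigma^2\|p_1\|^2+O(\delta)}{(K-1)^2+\sigma^2(\|p_1\|^2+\|p_2\|^2)+O(\delta)}.
$$

Uniformly in $\theta$, this gives $-1\le\beta\le\frac1{K-1}+O(\delta)$. Since $\lambda>\lambda_c=\frac12+\frac1{K-1}$, it follows that $(1+\beta,-\beta)\in\mathcal C$.

Consider the smooth equation $\dot\theta=L_1\big((1+\beta)w_1-\beta w_2\big)$ with $\theta(0)=0$. Its velocity is orthogonal to $w_2-w_1=\nabla\log(L_1/L_2)$. So $L_1=L_2=J$ along the solution, and every weight is active. By uniqueness, this solution is the flow.

By (5) and $\|p_a\|^2\ge1/n$, one has $\dot J=-\|\dot\theta\|^2\le-\sigma^2J^2/(4n)$. Thus $J\to0$, and $\theta(t)\ne0$ for $t>0$.

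Fix $t>0$ and let $u=\theta/\|\theta\|$. Let $\bar z_1$ be the mean of the $z_i$ in group 1, so that $\bar z_1=e_1+O(\delta)$. Let $j$ minimize $q_j$ over $D_2$. Jensen's inequality gives

$$
e^{-\theta\cdot\bar z_1}\le L_1=L_2\le e^{-\theta\cdot z_j}.
$$

Hence $u\cdot(z_j-\bar z_1)\le0$, which implies $(K-1)u_1\le\sigma\sqrt{1-u_1^2}+O(\delta)$. Therefore $u_1\le\kappa+O(\delta)$.

In contrast, $e_1$ has margin at least $1-\delta$. So $u^*\cdot\bar z_1\ge1-\delta$ and $u_1^*=1-O(\delta)$. The claims about robust errors follow from (10). ∎

### Proof of Theorem 7.1

This proof comes before that of Theorem 6.4, which uses it.

**i) The negative weights.** Under (B), every active $c$ satisfies

$$
\sum_ac_a^-L_a\le\nu J. \tag{11}
$$

This is trivial if $c\ge0$. Otherwise, observe that $c_a<0<c_b$ implies $L_a\le L_b$. For equal groups, $\mathcal C$ is permutation invariant, and exchanging $c_a$ with $c_b$ would otherwise increase the objective. For two groups, $L_a>L_b$ forces $c_a=\pi_a+\lambda>0$.

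Let $l=\max\{L_a:c_a<0\}$. Then $J\ge l\sum_ac_a^+-l\sum_ac_a^-=l$, and (11) follows.

**ii) The velocity.** Write the loss of sample $i$ as $\varphi(E_i)$, where $E_i$ is the sum of $e^{-q_j}$ over the indices $j$ of that sample. Here $\varphi(E)$ is $\log(1+E)$ or $E$. For such an index $j$, put $a(j)=A_i$ and $w_j=\varphi'(E_i)e^{-q_j}/|D_{A_i}|$. Three published facts are used.

- By Clarke's chain rule [22, Thm. 2.3.9], $\dot\theta$ is a convex combination of vectors $V=\sum_jc_{a(j)}w_j\zeta_j$, with $c$ active and $\zeta_j\in\partial q_j(\theta)$.
- Since $q_j$ is locally Lipschitz and semialgebraic, for almost every $t$ one has $\dot q_j=\zeta\cdot\dot\theta$ for all $\zeta\in\partial q_j(\theta)$ [23, Thm. 5.8].
- Homogeneity gives $\partial q_j(r\theta)=r^{N-1}\partial q_j(\theta)$ for $r>0$, and $\zeta\cdot\theta=Nq_j(\theta)$ for $\zeta\in\partial q_j(\theta)$ [5, Thm. B.2].

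If $c$ is active at time $t$, then $J-\sum_ac_aL_a$ is nonnegative along the curve and vanishes at $t$. For almost every $t$ its derivative there is therefore zero, so $\dot J=-V\cdot\dot\theta$ for each $V$ above. Averaging gives $\dot J=-\|\dot\theta\|^2$.

Let $v=\dot\theta/J$. Collect positive and negative terms, using the convexity of $\partial q_j$, to write

$$
v=\sum_j(\alpha_j^+\zeta_j^+-\alpha_j^-\zeta_j^-),\qquad \zeta_j^\pm\in\partial q_j(\theta).
$$

Here $\alpha_j^\pm$ is the average of $c^\pm_{a(j)}w_j/J$ over the convex combination.

Since $J\to0$, both $q$ and $r=\|\theta\|$ tend to infinity, and $J$ is within constant factors of $e^{-q}$. Also $\sum_{a(j)=a}w_j=(1+O(e^{-q}))L_a$. Together with (11), this gives

$$
\sum_j(\alpha_j^+-\alpha_j^-)=1+O(e^{-q}),\qquad \sum_j\alpha_j^-\le\nu+O(e^{-q}),\qquad \alpha_j^\pm=O(e^{q-q_j}). \tag{12}
$$

Because $se^{-s}$ is bounded for $s\ge0$, it follows that

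$$
\theta\cdot v=N\sum_j(\alpha_j^+-\alpha_j^-)q_j=Nq+O(1).
$$

**iii) The margin converges.** Choose a constant $C$ so that $\Lambda=-\log J-C$ satisfies $0<N\Lambda\le\theta\cdot v$ for almost all large $t$. Note that $\Lambda=q+O(1)$. Let $\omega$ be the tangent of the angle between $v$ and $\theta$. Then $(\log r)'=J\,\theta\cdot v/r^2>0$, and

$$
(\log\Lambda)'=\frac{J\|v\|^2}{\Lambda}\ge\frac{NJ\|v\|^2}{\theta\cdot v}=N(1+\omega^2)(\log r)'.
$$

So $\Lambda/r^N$ is eventually positive and nondecreasing. It is bounded by homogeneity. It therefore has a limit $g>0$, which is also the limit of $q/r^N$, and $\int^\infty\omega^2\,d\log r<\infty$.

**iv) Limit points.** Let $\theta/r\to u$ along times $t_k\to\infty$. Consider the interval starting at $t_k$ over which $\log r$ increases by one. On it, $\int\omega^2\,d\log r\to0$. Since $\|(\theta/r)'\|=\omega(\log r)'$, the Cauchy–Schwarz inequality shows that the direction moves by $o(1)$ there.

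Choose in each interval a time at which the identities above hold and $\omega=o(1)$. Along these times, $\theta/r\to u$ and $v/r^{N-1}\to Ng\,u$.

Pass to a subsequence on which all $\alpha_j^\pm$ and $\zeta_j^\pm/r^{N-1}$ converge. The latter limits lie in $\partial q_j(u)$, because the subdifferential has a closed graph. If $q_j(u)>g$, then $q_j-q\to\infty$, and $\alpha_j^\pm\to0$ by (12). Now (12) gives (3) with $\beta=\lim\sum_j\alpha_j^-$. If $\beta=0$, take $Q=P$. ∎

### Proof of Theorem 6.4

**(a)** Apply (3) with $N=1$. Both $P$ and $Q$ are convex combinations of samples with $u\cdot z_i=g$. Write $P=gu+P_\perp$ and $Q=gu+Q_\perp$. Then (3) says that $P_\perp=\frac{\beta}{1+\beta}Q_\perp$. Since $\|P\|\ge u^*\cdot P\ge\gamma$ and $\|Q\|\le1$,

$$
\gamma^2\le g^2+\|P_\perp\|^2\le g^2+\rho^2(1-g^2).
$$

This is equivalent to $g\ge\Gamma$.

**(b)** Let $p=(g,\sqrt{\gamma^2-g^2})$ and $\tilde p=(g,\sqrt{1-g^2})$. The condition $\Gamma<g<\gamma$ gives $0<p_2<\rho\tilde p_2$.

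Let $S$ be the set of negative coordinates of a weight vector attaining $\nu$. Set $z_i=\tilde p$ for the groups in $S$, and $z_i=p$ for the others. Since $p\cdot\tilde p\ge\|p\|^2$, the maximum margin is $\|p\|=\gamma$.

The total weight $w$ of $S$ ranges over an interval $[-\nu,\bar w]$, where $\bar w\ge\pi(S)>0$. With $H=G(\theta\cdot p)$ and $\tilde H=G(\theta\cdot\tilde p)$, the velocity is

$$
V=(1-w)Hp+w\tilde H\tilde p.
$$

For both losses, $\log G$ is decreasing and $1$-Lipschitz. Put $R=\log(\rho\tilde p_2/p_2)>0$. There are three cases.

- If $\theta_2<0$, then $w=\bar w$ and $\tilde H\ge H$. So $V_2=Hp_2+w(\tilde H\tilde p_2-Hp_2)>0$.
- If $0<\theta_2<R$, then $w=-\nu$ and $e^{-\theta_2}H\le\tilde H\le H$. So $V_2\le(1+\nu)H(p_2-\rho e^{-\theta_2}\tilde p_2)<0$.
- If $\theta_2=0$, then $\tilde H=H$.

In each case, $V_1=g\big(H+w(\tilde H-H)\big)\ge gH>0$.

On the half-strip $\{\theta_1\ge-R/2,\ |\theta_2|\le R/2\}$, the speed $\|V\|$ is bounded by some $B$. The half-strip is therefore invariant for the flow, and for descent with $hB\le R/2$. Since $V_1$ is bounded away from zero on its compact subsets, $\theta_1\to\infty$. Hence $J\to0$ and $\theta/\|\theta\|\to e_1$. Every sample is at distance $g$ from the limiting boundary.

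**(c)** For the exponential loss, (11) gives

$$
u^*\cdot\dot\theta\ge\gamma\sum_ac_a^+L_a-\sum_ac_a^-L_a\ge\big(\gamma-(1-\gamma)\nu\big)J=(1+\nu)(\gamma-\rho)J.
$$

For the logistic loss with $\nu=0$, every sample loss is at most $|D|J(\theta(0))$. So $G=1-e^{-\ell}\ge k\ell$ along the flow, for some $k>0$, and $u^*\cdot\dot\theta\ge k\gamma J$.

In both cases $\dot J=-\|\dot\theta\|^2\le-k'J^2$ for some $k'>0$, so $J\to0$. ∎

### Proof of Corollary 6.5

Let $\lambda\le\lambda_0$, so that $\nu=0$ by (2). Rescaling the data into the open unit ball only rescales $\theta$ and time. By Theorem 6.4(a) and (c), the margin tends to $\gamma$. Compactness and the uniqueness of $u^*$ give convergence in direction. If $\lambda>\lambda_0$, apply Theorem 6.4(b), which does not use (B). ∎

### Proof of Proposition 6.6

Comparison with $Ru^*$ gives

$$
\frac1{|D|}\,\ell\big(\min_iq_i(\theta_R)\big)\le J(\theta_R)\le J(Ru^*)\le(1+\nu)\,\ell(R\gamma).
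$$

Since $\ell(q)\sim e^{-q}$, this implies $\min_iq_i(\theta_R)\ge R\gamma-O(1)$. Every limit point of $\theta_R/R$ is therefore $u^*$. ∎

### The ReLU example of Section 7

Use the data from the proof of Theorem 6.4(b), with each group split evenly between the two labels. Train the binary score

$$
a_1\max(w_1\cdot X,0)-a_2\max(w_2\cdot X,0)
$$

with the logistic loss. Consider the curve $a_1=a_2=r$, $w_1=-w_2=re_1$, where $r(0)>0$ and $\dot r=grG(gr^2)/2$.

All $q_i$ equal $gr^2$, so every weight is active. Give $S$ the total weight $-\beta$, where $\beta=p_2/(\tilde p_2-p_2)<\nu$. Then $(1+\beta)p-\beta\tilde p=ge_1$. The resulting velocities are $\dot a_1=\dot a_2=\dot r$ and $\dot w_1=-\dot w_2=\dot re_1$, so the curve is a flow. It has $r\to\infty$ and $J\to0$.

The KKT condition would make $w_1$ a nonnegative combination of $p$ and $\tilde p$. This is impossible, because both have a positive second coordinate. ∎

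### Proof of Corollary 8.1

First take $\ell(q)=1-q$. Let $\bar z_a$ be the group means, and let $v$ be the point of least norm in $\{\sum_ac_a\bar z_a:c\in\mathcal C\}$. The point $v$ minimizes the inner product with $v$ over this set. So its weights are active at $tv$, and $\theta(t)=tv$ is a flow.

Part ii) of the proof of Theorem 6.1 applies to this loss. At the stopping time $\tau$, all $q_i=1-\eta+o(1)$. Since the $q_i$ are linear in $t$, they lie in $(0,1)$ for $0<t\le\tau$. The ramp loss equals $1-q$ on that interval, so up to time $\tau$ the same curve is a flow for the ramp loss. ∎

### Proof of Corollary 8.2

The proofs of Theorem 7.1 and Theorem 6.4(a) and (c) use only three properties of the weight set. It is a polytope of vectors summing to one, it contains $\pi$, and it satisfies (11). All three hold for $\mathcal C\cap\{c\ge0\}$ with $\nu=0$. The first claim now follows as in Corollary 6.5.

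For two equal groups, $J^+$ is the objective (1) with weight $\min(\lambda,\frac12)<\lambda_c$. This gives the second claim. ∎
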